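# Binary Integer Programming with High-Entropy Rows and Arbitrary Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning a Majority function with binary weights is a binary integer program, and is NP-hard. Fang and Venkatesh showed that it becomes easy when the examples are plentiful and exactly uniform. We show that high entropy alone suffices. Let the rows of a program be drawn from any distribution on $\{-1,1\}^n$ of min-entropy at least $n-k$. An adversary inspects the rows, chooses all right-hand sides, and mixes in further inequalities, subject only to feasibility. Given $n^{O(k+\log(1/\epsilon))}$ random rows, a tilted form of Majority Rule finds a binary vector satisfying all but an $\epsilon$ fraction of them, in time polynomial in the size of the program. Majority functions are therefore properly learnable in quasi-polynomial time under every distribution of min-entropy $n-\operatorname{polylog} n$. At $k=n^{\gamma}$ the problem is NP-hard, and the exponent $\log(1/\epsilon)$ is necessary for statistical query algorithms even at $k=1$. For the uniform examples of the original model, $O(n)$ of them give exact recovery in polynomial time, whatever valid inequalities are added.

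## 1 INTRODUCTION

### 1.1 Majority Functions and Semirandom Integer Programs

Write $\mathbb B=\{-1,1\}$. A *binary program* is a system

$$\langle u^\alpha,w\rangle\ge b^\alpha,\qquad \alpha=1,2,\ldots,\tag{1}$$

with rows $u^\alpha\in\mathbb B^n$ and unknown $w\in\mathbb B^n$. Learning the Majority function $\operatorname{sgn}\langle w^s,\cdot\rangle$ is a special case. A positive example $u$ contributes $\langle u,w\rangle\ge0$, and a negative one contributes $\langle -u,w\rangle\ge1$. Learning threshold functions with binary weights is intractable under arbitrary distributions [19].

Fang and Venkatesh [7] asked whether such programs are tractable on average. They took $b=0$ and rows uniform on the positive half-space of a hidden $w^s$. They showed that the coordinatewise majority of the rows, which they call Majority Rule, equals $w^s$ once there are somewhat more than $\pi n\log n$ rows. Their argument depends on the exact law of the rows, since each coordinate carries a signal of order only $n^{-1/2}$.

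Later positive results also prescribe the law. They treat product distributions [12], Gaussian rows labeled by a planted vector [2], or independently perturbed coefficients with right-hand sides fixed in advance [21]. Feasibility thresholds for random integer programs are likewise studied in fully specified models [1]. Guarantees for almost all coefficients and *every* right-hand side are known for subset sum with very large coefficients [10], through lattice reduction.

We ask how much randomness tractability needs. Say that a distribution $D$ on $\mathbb B^n$ has **deficiency** $k$ if

$$D(u)\le 2^{k-n}\quad\text{for all }u.$$

Thus $k=0$ is the uniform distribution, the model of [7] has $k=1$, and $k=n$ is the worst case. This is the bounded-density notion of smoothness [14]. We combine it with an adversary in the style of [8].

1. Nature draws $m$ independent rows from an unknown $D$ of deficiency $k$.
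2. Having seen them, the adversary chooses their right-hand sides, adds any other inequalities of the form (1), and shuffles the system.
3. The only promise is that some $w^s\in\mathcal W$ satisfies every inequality.

Here $\mathcal W\subseteq\mathbb B^n$ is any set equipped with an oracle that returns a member nearest in Hamming distance to a given vertex. The main case is $\mathcal W=\mathbb B^n$. Hamming distance to a fixed vertex is a linear function, so spanning trees, perfect matchings, and all other families that admit linear optimization qualify too.

The usual methods fail in this model. Take uniform rows, two orthogonal vertices $w',w''$, and right-hand sides $\min(\langle u,w'\rangle,\langle u,w''\rangle)$. The rows alone carry no signal. The linear relaxation contains $(w'+w'')/2$, and rounding that point at random violates about a quarter of the inequalities.

### 1.2 The Tilted Majority Rule Algorithm

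Let $0<\epsilon\le1/2$. We may assume that $k$ and $\log_2(1/\epsilon)$ are integers. Other logarithms are natural. The proof supplies absolute constants $\rho\in(0,1/4]$, $C_1$ and $C_2$. Put

$$\beta=\epsilon2^{-k},\quad \kappa=\log\frac8\beta,\quad J=2\lceil C_2\kappa\rceil,\quad \delta=\frac{(n+1)^{-J}}{10},\quad M=2500\,n(n+1)^{3J}.$$

For $T\subseteq\{1,\dots,n\}$ let $u^T=\prod_{i\in T}u_i$, and let $\chi(u)=(u^T)_{|T|\le J}$. The algorithm draws its own uniform points $x^1,\dots,x^M\in\mathbb B^n$ and forms the polytope

$$\widetilde Z=\Big\{\frac1M\sum_j q_j\,\chi(x^j):0\le q_j\le1\Big\}.$$

Starting at any $w\in\mathcal W$, it repeats the following round.

> **Test.** By linear programming, maximize $z_\emptyset$ over $z\in\widetilde Z$ and weights $\nu\ge0$ on the rows that $w$ violates, subject to
> $$\Big\|z-\sum_u\nu(u)\chi(u)\Big\|_\infty\le2\delta.$$
> If $z_\emptyset<\beta/2$, output $w$ and halt. Otherwise toss a fair coin to choose one of the next two steps.
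>
> **Vote.** Let $P(x)=\sum_{|T|\le J}z_Tx^T$. Draw a uniform $g\in\mathbb B^n$ and set $V=\nabla P(\rho g)$. By sorting, find a nonempty set $H$ maximizing $-|H|^{-1/2}\sum_{i\in H}w_iV_i$.
>
> **Guess.** Make $\lceil C_1\kappa\rceil$ uniform draws from $\{0,\dots,n\}$. Let $H$ be the set of nonzero values drawn.
>
> **Move.** Flip the coordinates of $w$ in $H$, then move to a nearest point of $\mathcal W$.

For $J=1$ the vector $V$ would be essentially $\sum_u\nu(u)u$, which is the tally of Majority Rule on the violated rows. The higher terms tilt this tally toward rows that resemble $g$. The Test selects a part of the violated rows whose low-order moments look like those of a dense subset of the cube.

Our main result is the following.

**Theorem 1** *Let $D$ have deficiency $k$, and draw $m\ge M=n^{O(k+\log(1/\epsilon))}$ rows from $D$. With probability at least $1-2^{-n}$ over these rows, the following holds for every feasible program that the adversary can build from them. With probability at least $1-2^{-n}$ over its own coins, the algorithm halts in time polynomial in the size of the program, and its output $w\in\mathcal W$ violates at most $\epsilon m$ of the $m$ random rows.*

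All implied constants, including the degree of the polynomial, are absolute. The remaining random rows are satisfied exactly, with no relaxation of their right-hand sides. If $w^s$ is the only point of $\mathcal W$ that violates so few of them, the output is $w^s$.

**Corollary** *Let examples of a Majority function be drawn from any distribution within total variation distance $\eta\le1/2$ of a distribution of deficiency $k$. In time $n^{O(k+\log(1/\epsilon))}$ one can find, with probability $1-o(1)$, a Majority function with binary weights and error at most $\eta+\epsilon$.*

The distribution may depend on the target. The time is polynomial for fixed $k$ and $\epsilon$. It is quasi-polynomial for $k=\operatorname{polylog}n$ and $\epsilon=1/\operatorname{poly}(n)$.

To state the limits, define the **$(k,\epsilon)$-problem**. We are given independent samples from a distribution of inequalities, all satisfied by one vertex, whose rows have deficiency $k$. We must find a vertex that violates a fresh sample with probability at most $\epsilon$. A *statistical query* algorithm sees the distribution only through means of $[-1,1]$-valued functions, each reported to within an additive tolerance.

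**Theorem 2** *There are absolute constants $\epsilon_0,c>0$ with the following properties.*

*(a) Fix $0<\gamma<1$. The $(n^\gamma,\epsilon_0)$-problem has no polynomial time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized Exponential Time Hypothesis, no algorithm solves the $(k,\epsilon_0)$-problem for all $k$ in time $2^{k^{1-\gamma}}\operatorname{poly}(n)$.*

*(b) Let $n$ be large and $2^{-n^{1/4}}\le\epsilon\le\epsilon_0$. A statistical query algorithm with tolerance $n^{-c\log(1/\epsilon)}$ needs $n^{c\log(1/\epsilon)}$ queries to solve the $(1,\epsilon)$-problem with probability $2/3$. With $k=O(\log(1/\epsilon))$ and $2n$ variables, the same holds when all right-hand sides are zero.*

The algorithm has a statistical query version (Section 2.3). In that model the complexity is therefore $n^{\Theta(\log(1/\epsilon))}$ whenever $1\le k=O(\log(1/\epsilon))$.

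Finally, when the random rows are those of [7], the adversary can be defeated completely with only linearly many of them.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $n$ be odd, and draw $m\ge Cn$ rows uniformly from the positive half-space of $w^s$, with right-hand sides zero. With probability $1-o(1)$, a deterministic polynomial time algorithm finds $w^s$, whatever rational linear inequalities satisfied by $w^s$ are mixed in.*

The closest earlier technique that we know is that of Diakonikolas, Ren and Zarifis [5], for reliable learning of real-weight half-spaces under the Gaussian distribution. They also use the fact that one-sided support is visible in moments of logarithmic order, take randomized steps, and prove a statistical query bound. They search within a subspace extracted from the moments. Our main new step is Claim 2, in which a single gradient at a random point reveals the whole error direction, with probability $e^{-O(\kappa)}$.

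Moment matching is familiar from testable learning [13], and low-degree approximation of such gradients from diffusion models [11]. Theorem 2(b) follows the hidden-direction method of [4]. The algorithm of Theorem 3 is the feasibility pump [9], analyzed with standard tools from one-bit compressed sensing and the small-ball method [20, 17]. Iterated linear programs for the unplanted perceptron are studied in [22].

## 2 PROOF OF THE MAIN THEOREM

Unqualified expectations over the cube are uniform, and $|\cdot|$ is the Euclidean norm. We identify a function on $\mathbb B^n$ with its multilinear extension $f(x)=\sum_T\hat f(T)x^T$. We use three standard facts.

**(F1)** *Reverse hypercontractivity* [18]. If $f,h\ge0$ on $\mathbb B^n$, $p,q\in(0,1)$, and $(1-p)(1-q)\ge\rho^2$, then
$$\mathbf E[h(g)f(\rho g)]\ge(\mathbf Ef^p)^{1/p}(\mathbf Eh^q)^{1/q}.$$

**(F2)** *Kolmogorov's lower bound* [16, Lemma 8.1]. For each $\gamma>0$ there is an $A$ such that, if $s\ge A$ and $d\ge As^2$, a sum of $d$ independent uniform signs exceeds $s\sqrt d$ with probability at least $e^{-(1+\gamma)s^2/2}$.

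**(F3)** *Symmetrization and contraction* [16, Chapters 4 and 6]. Let $\xi_j$ be independent bounded random vectors, $\sigma_j$ independent uniform signs, and $\Theta$ a bounded set. If $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then
$$\mathbf E\sup_{\theta\in\Theta}\Big|\sum_j\big(\phi(\langle\theta,\xi_j\rangle)-\mathbf E\phi(\langle\theta,\xi_j\rangle)\big)\Big|\le4L\,\mathbf E\sup_{\theta\in\Theta}\Big|\Big\langle\theta,\sum_j\sigma_j\xi_j\Big\rangle\Big|.$$

### 2.1 Moments of Subsets

For a distribution $D$ on $\mathbb B^n$ put

$$Z(D)=\Big\{\sum_uD(u)q(u)\chi(u):\ q:\mathbb B^n\to[0,1]\Big\}.$$

Write $Z$ for this set when $D$ is uniform. It consists of the vectors $(\hat f(T))_{|T|\le J}$ with $0\le f\le1$. If $D$ has deficiency $k$, then taking $f=2^{n-k}Dq$ shows that

$$2^{-k}Z(D)\subseteq Z.\tag{2}$$

**Claim 1:** Let $D_m$ be the empirical distribution of $m\ge M$ samples from $D$. With probability at least $1-e^{-2n}$, the Euclidean Hausdorff distance between $Z(D_m)$ and $Z(D)$ is at most $\delta$.

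PROOF: Let $N\le(n+1)^J$ be the dimension of $\chi$, so that $|\chi(u)|=\sqrt N$. Both sets are compact and convex, and the support function of $Z(D)$ is $\theta\mapsto\mathbf E_D\langle\theta,\chi\rangle_+$. Their distance is therefore

$$\sup_{|\theta|\le1}\big|\mathbf E_{D_m}\langle\theta,\chi\rangle_+-\mathbf E_D\langle\theta,\chi\rangle_+\big|.$$

By (F3) its mean is at most $4\sqrt{N/m}$. Changing one sample changes it by at most $\sqrt N/m$. By the bounded differences inequality, it exceeds its mean by $\sqrt{nN/m}$ with probability at most $e^{-2n}$. Finally, $5\sqrt{nN/M}\le\delta$. ∎

Claim 1 controls all subsets of the sample at once. This is why the right-hand sides may be chosen after the rows.

### 2.2 A Dense Set Reveals the Half-Spaces That Contain It

Call a unit vector $y$ **$d$-flat** if it has $d$ nonzero coordinates, each equal to $\pm d^{-1/2}$.

**Claim 2:** There are absolute constants $\rho\in(0,1/4]$ and $C_1\ge2$ with the following property. Let $\kappa\ge1$, and let $y$ be $d$-flat with $d\ge C_1\kappa$. Let $f:\mathbb B^n\to[0,1]$ have $\mathbf Ef\ge e^{-\kappa}$ and vanish wherever $\langle u,y\rangle<-\sqrt\kappa$. Then, with probability at least $e^{-C_1\kappa}$ over a uniform $g$,

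$$|\nabla f(\rho g)|\ge e^{-C_1\kappa}\qquad\text{and}\qquad\left|\frac{\nabla f(\rho g)}{|\nabla f(\rho g)|}-y\right|\le\frac1{20}.\tag{3}$$

The gradient measures how far the mean of a product distribution moves when it is reweighted by $f$. If $g$ lies well outside the half-space, the mean must move far along $y$. Because $f$ is dense, its total movement is barely larger than that.

PROOF: Let $x=\rho g$, and let $\pi$ be the product distribution on $\mathbb B^n$ with mean $x$. Then $f(x)=\mathbf E_\pi f>0$. Define the distribution $\mu=f\pi/f(x)$ and the displacement $\Delta=\mathbf E_\mu u-x$. Since $\mathbf E_\pi[f(u)(u_i-x_i)]=(1-x_i^2)\partial_if(x)$, we have

$$\Delta=(1-\rho^2)\,\frac{\nabla f(x)}{f(x)}.\tag{4}$$

The assumption on the support of $f$ gives

$$\langle\Delta,y\rangle\ge-\sqrt\kappa-\rho\langle g,y\rangle.\tag{5}$$

Next, $\mu\le\pi/f(x)$. Jensen's inequality and Hoeffding's lemma give

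$$|\Delta|^2\le\log\mathbf E_\mu e^{\langle\Delta,u-x\rangle}\le\log\frac1{f(x)}+\frac{|\Delta|^2}2,$$

and hence

$$|\Delta|^2\le2\log\frac1{f(x)}.\tag{6}$$

Let $s=K\sqrt\kappa$, where $K$ is a large constant, and put $p_0=e^{-(1+\rho)s^2/2}$. By (F2), the event $G=\{\langle g,y\rangle\le-s\}$ has probability at least $p_0$, provided $K$ is large in terms of $\rho$ and $C_1$ is large in terms of $K$.

We now bound $f(\rho g)$ from below. Apply (F1) with $p=\rho$, $q=1-\rho^2/(1-\rho)$, and $h$ the indicator of a nonempty set $B$. Since $f^p\ge f$,

$$\mathbf E[f(\rho g)\mid g\in B]\ge e^{-\kappa/\rho}\,\mathbf P(B)^{\theta},\qquad\theta=\frac1q-1=\frac{\rho^2}{1-\rho-\rho^2}.$$

Take $B=\{g:f(\rho g)<\tau\}$, where $\tau=e^{-\kappa/\rho}(p_0/2)^\theta$. The last inequality forces $\mathbf P(B)<p_0/2$. Hence $\mathbf P(G\setminus B)\ge p_0/2$.

On $G\setminus B$, inequalities (5) and (6) give

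$$\langle\Delta,y\rangle\ge(\rho K-1)\sqrt\kappa,\qquad|\Delta|^2\le\big(\theta(1+\rho)K^2+2+2/\rho\big)\kappa.$$

As $K\to\infty$, the resulting lower bound on $\langle\Delta,y\rangle^2/|\Delta|^2$ tends to $(1-\rho-\rho^2)/(1+\rho)$. This in turn tends to $1$ as $\rho\to0$. Fix a small rational $\rho$, and then a large $K\ge2/\rho$, so that $\Delta/|\Delta|$ is within $1/20$ of $y$. By (4) this is the second assertion of (3).

Also $|\Delta|\ge1$, so $|\nabla f(x)|\ge\tau$. Both $\tau$ and $p_0/2$ are at least $e^{-C_1\kappa}$ when $C_1$ is large. ∎

The Test does not supply a bounded function supported in a half-space. It supplies a bounded function whose moments nearly agree with those of a measure so supported. The next claim shows that this is enough.

**Claim 3:** Let $y$ be a unit vector, and let $\nu$ be a nonnegative measure on $\{u\in\mathbb B^n:\langle u,y\rangle\ge0\}$. Suppose that $f:\mathbb B^n\to[0,1]$ satisfies $|\hat f(T)-\sum_u\nu(u)u^T|\le3\delta$ for all $|T|\le J$. If $J\ge\kappa$, then

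$$\mathbf E\big[f\cdot\mathbf 1\{\langle u,y\rangle<-\sqrt\kappa\}\big]\le3\cdot2^{-\sqrt{\kappa J}}.$$

PROOF: Put $t=\langle u,y\rangle/\sqrt J$ and $Q=(1-t)^J-1-t^J$. For $t\ge0$ we have $|1-t|\le\max(1,t)$, so $Q\le0$ on the support of $\nu$.

The polynomial $Q$ has degree at most $J$. Since $\|y\|_1\le\sqrt n$, the absolute values of its Fourier coefficients sum to at most $3(n+1)^J$. Consequently $\mathbf E[fQ]\le9\delta(n+1)^J<1$.

Recall that $J$ is even. Comparison with Gaussian moments gives $\mathbf Et^J\le(J-1)!!/J^{J/2}\le1$. Hence $\mathbf E[f(1-t)^J]\le3$. The function $(1-t)^J$ is nonnegative, and where $\langle u,y\rangle<-\sqrt\kappa$ it is at least $(1+\sqrt{\kappa/J})^J\ge2^{\sqrt{\kappa J}}$. ∎

### 2.3 Convergence

Assume from now on that the conclusion of Claim 1 holds for the $m$ random rows, and also for the algorithm's $M$ uniform points. The latter says that $\widetilde Z$ and $Z$ are within distance $\delta$. Choose the absolute constant $C_2\ge1$ so large that, for all $\kappa\ge1$,

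$$\delta\le\frac\beta8,\qquad3\cdot2^{-\sqrt{\kappa J}}\le\frac\beta8,\qquad2\delta^2+6\cdot2^{-\sqrt{\kappa J}}+(J+1)4^{-J}\le\frac{e^{-3C_1\kappa}}{3200}.\tag{7}$$

This is possible because $\beta/8=e^{-\kappa}$ and $J\ge2C_2\kappa$.

**Claim 4:** The algorithm halts if $w=w^s$. It does not halt at any $w$ that violates more than $\epsilon m$ random rows.

PROOF: If nothing is violated, the constraint of the Test gives $z_\emptyset\le2\delta<\beta/2$.

Now suppose that more than $\epsilon m$ random rows are violated. Give each of them weight $2^{-k}/m$, and give all other rows weight zero. The vector $z'=\sum\nu(u)\chi(u)$ lies in $2^{-k}Z(D_m)$ and has $z'_\emptyset>\beta$. By Claim 1 and (2), it is within $\delta$ of $Z$, and so within $2\delta$ of some $z\in\widetilde Z$. This pair is feasible for the Test, and $z_\emptyset>\beta-2\delta>\beta/2$. ∎

**Claim 5:** Suppose that the algorithm does not halt at $w$, and that $w$ is at Hamming distance $d\ge C_1\kappa$ from $w^s$. With probability at least $e^{-C_1\kappa}/2$, a Vote followed by a Move reduces the distance to at most $d/2$.

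PROOF: Let $H^*$ be the set where $w$ and $w^s$ differ, and let $y=(w^s-w)/(2\sqrt d)$. This vector is $d$-flat. Every violated row, random or adversarial, has $\langle u,w\rangle<b\le\langle u,w^s\rangle$, and hence $\langle u,y\rangle>0$.

Let $(z,\nu)$ be the solution of the Test. There is an $f:\mathbb B^n\to[0,1]$ whose vector of coefficients of order at most $J$ is within $\delta$ of $z$. Claim 3 applies to $f$ and $\nu$. Put $f_0=f\cdot\mathbf 1\{\langle u,y\rangle\ge-\sqrt\kappa\}$. By Claim 3 and (7),

$$\mathbf E(f-f_0)\le3\cdot2^{-\sqrt{\kappa J}},\qquad\mathbf Ef_0\ge\frac\beta2-\delta-\frac\beta8\ge e^{-\kappa}.$$

So Claim 2 applies to $f_0$.

We next compare $V$ with $\nabla f_0(\rho g)$. Let $R=P-f_0$. The sequence $j\rho^{2j-2}$ equals $1$ at $j=1$ and decreases thereafter. Parseval's identity gives

$$\mathbf E|\nabla R(\rho g)|^2=\sum_T|T|\rho^{2|T|-2}\hat R(T)^2\le2\delta^2+2\,\mathbf E(f-f_0)^2+(J+1)\rho^{2J}.$$

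By (7) this is at most $e^{-3C_1\kappa}/3200$. By Markov's inequality, $|\nabla R(\rho g)|\le e^{-C_1\kappa}/40$ except with probability $e^{-C_1\kappa}/2$. Thus, with probability at least $e^{-C_1\kappa}/2$, this bound holds together with (3) for $f_0$. In that case $V/|V|$ is within $1/20+2/40=1/10$ of $y$.

For a nonempty set $H$, let $y_H$ equal $-w_i/\sqrt{|H|}$ on $H$ and zero elsewhere, so that $y_{H^*}=y$. The Vote selects the $y_H$ closest to $V/|V|$. Hence $|y_H-y|\le1/5$, which means

$$|H\cap H^*|\ge0.98\sqrt{d\,|H|}.$$

The left side is at most $\min(d,|H|)$. It follows that $0.98^2d\le|H|\le d/0.98^2$ and $|H\cap H^*|\ge0.98^2d$. Therefore

$$|H\triangle H^*|\le(1+0.98^{-2}-2\cdot0.98^2)\,d<d/4.$$

After the flip we are within $d/4$ of $w^s$. Since $w^s\in\mathcal W$, moving to a nearest point of $\mathcal W$ adds at most $d/4$. ∎

PROOF OF THEOREM 1: Consider any state of the algorithm. Unless it halts first, at most $\log_2n$ consecutive successful Votes bring the distance to $w^s$ below $C_1\kappa$. One correct Guess then reaches $w^s$, where it halts. So the probability of halting within $\log_2n+2$ rounds is at least

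$$\Big(\frac{e^{-C_1\kappa}}4\Big)^{\log_2n}\cdot\frac12(n+1)^{-\lceil C_1\kappa\rceil}=n^{-O(\kappa)}.$$

It therefore halts within $n^{O(\kappa)}=M^{O(1)}$ rounds, except with probability $e^{-2n}$. Its uniform points fail Claim 1 with probability at most $e^{-2n}$. Each round takes one oracle call and time polynomial in $M$ and the size of the program, and $M\le m$. By Claim 4 the output has the required property. ∎

PROOF OF THE COROLLARY: The distribution of the examples is a mixture $(1-\eta)D'+\eta D''$, where $D'$ has deficiency $k+1$. Multiplying an example by its label raises the deficiency by at most one. Run the algorithm with parameters $(k+2,\epsilon/2)$ on $4M$ examples, regarding those from $D''$ as the adversary's. With probability $1-o(1)$, at least $M$ come from $D'$, and the output misclassifies at most an $\epsilon/2$ fraction of these. Hoeffding's inequality and a union bound over the $2^n$ vertices show that its error under $D'$ is at most $\epsilon$. ∎

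The same union bound solves the $(k,\epsilon)$-problem in time $n^{O(k+\log(1/\epsilon))}$. For that problem the Test can be replaced by statistical queries. Let $f(u)$ be $2^{n-k}$ times the probability that a sample has row $u$ and is violated by $w$. Then $0\le f\le1$, and $f$ is supported where $\langle u,y\rangle>0$. Queries of tolerance $\delta(n+1)^{-J}$ give a vector $z$ within $\delta$ of its coefficients, and the analysis above applies to this $z$.

## 3 LIMITS AND EXACT RECOVERY

### 3.1 Low Entropy

We use the PCP theorem in its quasi-linear form [6], with the standard reduction to bounded occurrence. There is a constant $\gamma_0>0$ such that a 3SAT instance of size $r$ can be transformed in polynomial time into one on $\ell\le r\operatorname{polylog}r$ variables, each occurring $O(1)$ times. Satisfiable instances stay satisfiable. For the others, every assignment falsifies at least a $\gamma_0$ fraction of the clauses.

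Given such a formula and any $n\ge2\ell$, introduce two weights $w_i,w_i'$ for each variable, and $n-2\ell$ padding weights $w_h''$. To sample an inequality, choose a uniform clause. Let $I$ be its set of at most three variables, and let $\sigma_i$ be the signs of its literals. Draw independent uniform signs $r_i,r_h''$, and output

$$\sum_{i\in I}\sigma_i\frac{w_i+w_i'}2+\sum_{i\notin I}r_i\frac{w_i-w_i'}2+\sum_hr_h''\frac{w_h''-1}2\ \ge\ 2-|I|.\tag{8}$$

After doubling and moving constants to the right, this has the form (1). Given the clause, the row has at least $n-\ell-3$ free signs. So the deficiency is $\ell+3$.

**Claim 6:** If the formula is satisfiable, some vertex satisfies every inequality (8). Otherwise, for large $\ell$, every vertex violates (8) with probability at least $\gamma_0/8$.

PROOF: In the first case, let $w=w'$ be a satisfying assignment and set all $w_h''=1$.

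In the second case, fix a vertex and call $i$ *split* if $w_i\ne w_i'$. Consider the clauses falsified by the assignment $(w_i)$. For each of them the first sum in (8) is at most zero. The other two sums together form a sum of independent uniform signs, with a term for each split variable outside $I$.

If at least five variables are split, there are at least two such terms. Their sum is then at most $-2$ with probability at least $1/8$, and in that event (8) fails.

If at most four are split, then falsified clauses with no split variable make up at least a $\gamma_0-o(1)$ fraction of all clauses. For these the first sum is $-|I|$, and (8) fails with probability at least $1/2$. ∎

Take $\epsilon_0\le\gamma_0/16$. Running an algorithm for the $(\ell+3,\epsilon_0)$-problem, and estimating the error of its output by sampling, decides satisfiability. Choosing $n$ polynomial in $\ell$, with $n\ge2\ell$ and $n^\gamma\ge\ell+3$, proves both assertions of Theorem 2(a).

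### 3.2 High Accuracy

**Claim 7:** For large $n$ and integer $1\le j\le n^{1/4}$, there is a function $\varphi:\mathbb B^n\to[0,2]$ of mean one, supported on $|\sum_iu_i|\le9\sqrt{jn}$, with $\hat\varphi(T)^2\le2n^{-j/2}$ for all $T\ne\emptyset$.

PROOF: Let $e_l$ be the $l$th elementary symmetric polynomial, and put $K_l=\binom nl^{-1/2}e_l$. These functions are orthonormal. Let $\Pi$ be the orthogonal projection onto the span $\mathcal V$ of $K_0,\dots,K_j$. Let $I$ be the indicator of $|\sum u_i|\le8\sqrt{jn}$, so that $\tau=\mathbf E(1-I)\le2e^{-32j}$.

Bonami's inequality states that $\mathbf Ep^4\le9^j(\mathbf Ep^2)^2$ when $p$ has degree at most $j$. For $p\in\mathcal V$ it gives

$$\mathbf E[(1-I)p^2]\le3^j\sqrt\tau\,\mathbf Ep^2\le\tfrac12\mathbf Ep^2.$$

So the map $p\mapsto\Pi(Ip)$ is invertible on $\mathcal V$, with inverse of norm at most $2$. Choose $p\in\mathcal V$ with $\Pi(Ip)=\Pi(1-I)$. Then $\mathbf Ep^2\le4\tau$.

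For complex $t$ we have $|\prod_i(1+tu_i)|\le\exp(|t||\sum u_i|+n|t|^2/2)$. Apply Cauchy's estimate on the circle $|t|=\sqrt{l/n}$, and use $\binom nl\ge(n/l)^l$. This shows that $|K_l|\le e^{8.5j}$ wherever $I=1$, for all $l\le j$. On that set, therefore, $|p|\le2\sqrt{\tau(j+1)}\,e^{8.5j}\le1$.

Thus $\varphi_0=I(1+p)$ is symmetric, takes values in $[0,2]$, and satisfies $\Pi\varphi_0=1$. It is a probability density whose Fourier coefficients of orders $1,\dots,j$ vanish.

Obtain $\varphi$ from $\varphi_0$ by resampling a uniformly chosen set of $j+1$ coordinates. This moves $\sum u_i$ by at most $2(j+1)\le\sqrt{jn}$. It preserves the other properties just listed, and it also kills all coefficients of order at least $n-j$. By symmetry and Parseval's identity, every remaining nonconstant coefficient has square at most $2/\binom n{j+1}\le2n^{-j/2}$. ∎

PROOF OF THEOREM 2(b): Choose $w^s$ uniformly. Give the rows the density $\varphi(w^s_1u_1,\dots,w^s_nu_n)$, and let every right-hand side be $-9\sqrt{jn}$. The deficiency is $1$, and $w^s$ satisfies every inequality.

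Compare this with the *null* distribution, in which the rows are uniform. Under the null, every vertex has violation probability $e^{-O(j)}$. We can therefore choose $j=\Theta(\log(1/\epsilon))$ so that this probability is at least $3\epsilon$. For a query $\psi$, the difference between the true mean and the null mean has mean square over $w^s$ equal to

$$\sum_{T\ne\emptyset}\hat\varphi(T)^2\hat\psi(T)^2\le2n^{-j/2}.$$

Fix the coins of an algorithm that makes $q$ queries, and answer each by its null mean. Its queries and output are then independent of $w^s$. Append one more query, the indicator that its output is violated.

The tolerance $\tau=n^{-c\log(1/\epsilon)}$ is at most $\epsilon$ for large $n$. Except with probability $2(q+1)\tau^{-2}n^{-j/2}$, all answers are legal and the output has true error at least $2\epsilon$. For small $c$ and $q\le1/\tau$, the exceptional probability is $o(1)$.

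To make the right-hand sides zero, append $n$ independent coordinates $x$, uniform subject to $9\sqrt{jn}\le\sum x_i\le10\sqrt{jn}$. Extend $w^s$ by ones. All inner products with $w^s$ are now nonnegative, and the deficiency is $O(j)$.

Given $\sum x_i$, and for any $v\in\mathbb B^n$, the variable $\langle v,x\rangle$ has mean at most $10\sqrt{jn}$ and variance at most $2n$. So it is at most $12\sqrt{jn}$ with probability at least $1/2$. Every vertex thus still has null violation probability $e^{-O(j)}$. Averaging each query over $x$ reduces the rest to the argument above. ∎

### 3.3 Perfect Generalization from Linearly Many Examples

Let $F$ be the set of $v\in[-1,1]^n$ that satisfy all the given inequalities. The algorithm of Theorem 3 has three steps.

1. Find a nonzero $v\in F$, by maximizing $\pm v_1$, and set $w=\operatorname{sgn}v$.
2. Repeat $\lceil\log_2n\rceil$ times: let $v$ maximize $\langle w,v\rangle$ over $F$, and set $w=\operatorname{sgn}v$.
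3. Search the Hamming ball of a constant radius $d_0$ about $w$ for a solution.

For the analysis take $w^s=\mathbf 1$, and count a zero coordinate of $v$ as an error. The next two claims concern every vector that satisfies the random rows. Additional inequalities therefore cannot invalidate them.

**Claim 8:** If $C$ is large, then with probability $1-o(1)$ every nonzero $v$ satisfying the random rows has at most $n/64$ nonpositive coordinates.

PROOF: Let $\eta=1/512$. Let $h(u)\in\{-1,0,1\}$ be the sign of $\langle u,v\rangle$, and let $h_0(u)$ be the sign of $\sum u_i$. Homogeneous half-spaces have VC-dimension $n$, and both functions are odd. By [3], with probability $1-o(1)$, every such $v$ has $\mathbf P\{h=-h_0\}\le\eta$.

If $v$ had at most $\eta^{-2}$ nonzero entries, then $h$ would be asymptotically independent of $h_0$, and this probability would be at least $1/4-o(1)$. So $v$ has more than $\eta^{-2}$ nonzero entries, and the Erdős–Littlewood–Offord inequality gives $\mathbf P\{h=0\}\le\eta$. Hence $\mathbf E(h-h_0)^2\le5\eta$.

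If $v_i\le0$ then $\hat h(\{i\})\le0$, whereas $\hat h_0(\{i\})\ge\sqrt{2/(\pi n)}$. By Parseval's identity there are at most $8\eta n$ such indices. ∎

**Claim 9:** There are absolute constants $d_0$ and $C$ such that the following holds with probability $1-o(1)$. For every integer $d$ with $d_0\le d\le n/64$, and every $z$ in

$$\Theta_d=\{z\in[0,2]^n:\|z\|_1\le4d,\ |z|^2\ge d/2\},$$

the vector $\mathbf 1-z$ violates a random row.

PROOF: Condition a row on its sum $s$, where $0<s\le\sqrt d$. For $z\in\Theta_d$, the variable $\langle u,z\rangle$ has nonnegative mean and variance

$$\Big(1-\frac{s^2}{n^2}\Big)\frac n{n-1}\Big(|z|^2-\frac{\|z\|_1^2}n\Big)\ge\frac d8.$$

Convex moments for sampling without replacement are at most those for sampling with replacement [15, Theorem 4]. Since $|z|^2\le8d$, the fourth central moment is $O(d^2)$. The Paley–Zygmund inequality, applied to the positive part of the centered variable, gives absolute constants $a,p\in(0,1)$ with $\mathbf P\{\langle u,z\rangle\ge2a\sqrt d\}\ge p$.

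Put $d_0=\lceil a^{-2}\rceil$. Except with probability $e^{-\Omega(\sqrt n)}$, the number $N$ of rows with sum at most $a\sqrt d$ is $\Omega(C\sqrt{dn})$. Condition on all row sums and keep only these $N$ rows. Let $\phi$ be $0$ below $a\sqrt d$, $1$ above $2a\sqrt d$, and linear in between.

Each coordinate of $Y=\sum_\alpha\sigma_\alpha u^\alpha$ is a sum of $N$ independent uniform signs. On $\Theta_d$, the quantity $|\langle z,Y\rangle|$ is at most twice the sum of the $2d$ largest $|Y_i|$. This sum has mean $O(d\sqrt{N\log(n/d)})$. By (F3), the largest deviation of $\sum_\alpha\phi(\langle u^\alpha,z\rangle)$ from its mean has expectation $O(\sqrt{dN\log(n/d)})$. That is at most $pN/2$ for large $C$, because $d\log(n/d)\le\sqrt{dn}$.

By bounded differences, except with probability $e^{-\Omega(N)}$, the sum is positive for every $z\in\Theta_d$. Some row then has $\langle u,z\rangle>a\sqrt d\ge\langle u,\mathbf 1\rangle$. A union bound over $d$ finishes the proof. ∎

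PROOF OF THEOREM 3: By Claim 8, step 1 leaves at most $n/64$ errors. Suppose that $w$ is wrong on a set $H$ with $|H|\le d$, where $d_0\le d\le n/64$. Write the next maximizer as $v=\mathbf 1-z$. Since $\mathbf 1\in F$, optimality gives

$$\sum_{i\notin H}z_i\le\sum_{i\in H}z_i\le2d.$$

Claim 9 then forces $|z|^2<d/2$. Every new error has $z_i\ge1$, so there are fewer than $d/2$ of them. Step 2 thus ends within distance $d_0$ of $w^s$.

Any other vertex within $2d_0$ of $w^s$ violates each row that has sum $1$ and equals $+1$ on the flipped coordinates. A row has this property with probability $\Omega(n^{-1/2})$. A union bound shows that, with probability $1-o(1)$, step 3 finds $w^s$ and no other solution. ∎

## 4 DISCUSSION

The phenomenon observed in [7], that a binary program becomes easy when it has enough inequalities, does not depend on a planted model or on knowledge of the distribution. Up to an $\epsilon$ fraction of the rows, it holds for almost every sufficiently tall matrix drawn from any high-entropy source, and for all feasible right-hand sides at once. Under the randomized Exponential Time Hypothesis, entropy also marks the boundary. At a small fixed $\epsilon$, time $2^{n^{o(1)}}$ suffices when $k=n^{o(1)}$ and does not when $k=n^{\Omega(1)}$.

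A linear objective $\langle c,w\rangle$ with integer coefficients can be included. Nearest points in $\mathcal W_t=\{w\in\mathbb B^n:\langle c,w\rangle\ge t\}$ are found greedily. With high probability the algorithm halts within its time bound whenever $t$ is at most the optimum, and by Claim 4 any output has the required accuracy. Binary search on $t$ therefore yields a vertex that violates at most $\epsilon m$ random rows and whose value is at least the optimum of the full program.

Two gaps remain. For fixed $\epsilon$, our exponent in $k$ carries a factor $\log n$, and we do not know whether time $2^{O(k)}n^{O(\log(1/\epsilon))}$ is attainable. Also, the lower bound in $\epsilon$ is proved only for statistical query algorithms.

## References

[1] D. J. Altschuler, R. Ascoli, and W. Perkins, "Satisfiability and freezing in random integer programs," arXiv:2610.14085, 2026.

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS*, 116, 2019.

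[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension," *J. ACM*, 36, 1989.

[4] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[5] I. Diakonikolas, L. Ren, and N. Zarifis, "Reliable learning of halfspaces under Gaussian marginals," *NeurIPS*, 2024.

[6] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 54, 2007.

[7] S. C. Fang and S. S. Venkatesh, "On the average tractability of binary integer programming and the curious transition to perfect generalization in learning Majority functions," *COLT*, 1993.

[8] U. Feige and J. Kilian, "Heuristics for semirandom graph problems," *J. Comput. System Sci.*, 63, 2001.

[9] M. Fischetti, F. Glover, and A. Lodi, "The feasibility pump," *Math. Programming*, 104, 2005.

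[10] M. Furst and R. Kannan, "Succinct certificates for almost all subset sum problems," *SIAM J. Comput.*, 18, 1989.

[11] K. Gatmiry, J. Kelner, and H. Lee, "Learning mixtures of Gaussians using diffusion models," arXiv:2404.18869, 2024.

[12] M. Golea and M. Marchand, "On learning perceptrons with binary weights," *Neural Computation*, 5, 1993.

[13] A. Gollakota, A. Klivans, and P. Kothari, "A moment-matching approach to testable learning and a new characterization of Rademacher complexity," *STOC*, 2023.

[14] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," *FOCS*, 2021.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 58, 1963.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[17] S. Mendelson, "Learning without concentration," *J. ACM*, 62, 2015.

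[18] E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami-Beckner inequality," *Israel J. Math.*, 154, 2006.

[19] L. Pitt and L. Valiant, "Computational limitations on learning from examples," *J. ACM*, 35, 1988.

[20] Y. Plan and R. Vershynin, "One-bit compressed sensing by linear programming," *Comm. Pure Appl. Math.*, 66, 2013.

[21] H. Röglin and B. Vöcking, "Smoothed analysis of integer programming," *Math. Programming*, 110, 2007.

[22] J. Zhang and S. Li, "State evolution and universality of iterated linear programs for the binary perceptron," arXiv:2611.04294, 2026.
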